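# GENERIC EXACTNESS OF DERIVATIVE PROBLEMS IN AMENABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The response of an optimization problem to a small change in its data is usually predicted by solving a simpler problem built from derivatives. We ask whether the perturbed problem really has the solutions so predicted. Our model is

$$(\mathcal P(u,v))\qquad \text{minimize }\ \varphi(x,u)+\langle v,x\rangle \text{ in } x\in\mathbb R^n,\qquad \varphi(x,u):=k(x)+h\big(G(x)+u\big),$$

where $k$ and $h$ are proper and lower semicontinuous (lsc), and $G:\mathbb R^n\to\mathbb R^m$ is $\mathcal C^2$. In terms of limiting subgradients, the Karush-Kuhn-Tucker (KKT) pairs form the set

$$\begin{aligned}M(u,v)&=\big\{(x,y)\,\big|\,y\in\partial h(G(x)+u),\ -v-\nabla G(x)^*y\in\partial k(x)\big\}\\&=\big\{(x,y)\,\big|\,(-v,y)\in\partial\varphi(x,u)\big\}.\end{aligned}$$

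Their $x$-components are the *stationary points*. Throughout, $\bar x$ is a stationary point of $(\mathcal P(0,0))$ with multiplier set $Y=\{y\mid(\bar x,y)\in M(0,0)\}$. Other base parameters can be absorbed into $k$ and $h$.

The *linear scaling* of $M$ at $\bar y\in Y$ is the family of mappings

$$S_t(u',v')=\big\{(x',y')\,\big|\,(\bar x+tx',\bar y+ty')\in M(tu',tv')\big\},\qquad t>0.\tag{1.1}$$

Poliquin and Rockafellar [1, Theorem 4.2] proved for fully amenable $k$ and $h$ that the graphs of these mappings converge, as $t\searrow0$, to the graph of the KKT mapping of a *derivative problem*. Thus $M$ is proto-differentiable. This does not tell how many KKT pairs the perturbed problem has, or which of them are optimal. Moreover, a predicted pair is attained only along *some* perturbation with the given direction, which need not be the one prescribed.

**Example 1.1.** Take $k=0$, $h(z)=\max\{z_1,z_2\}$, $G(x)=(x^2,2x^2)$ and $\bar x=0$, so that $Y$ is the unit simplex. For $u'=0$, the derivative problem of [1] minimizes $(1+\bar y_2)x'^2+v'x'$ and predicts $x'=-v'/(2+2\bar y_2)$. The only stationary point of $(\mathcal P(0,tv'))$ is $-tv'/4$. When $v'\ne0$, every multiplier but one gives the wrong answer for this perturbation.

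We therefore also study the *parabolic scaling* along a direction $a\in\mathbb R^m$,

$$S_t(u',v')=\big\{(x',y)\,\big|\,(\bar x+tx',y)\in M(ta+t^2u',tv')\big\},\tag{1.2}$$

in which no multiplier is chosen in advance.

Work since [1] has enlarged the class of functions for which tangent cones to such graphs can be calculated [2], [3], [4], and has eliminated the multipliers from the mapping [5], [6]. To attain a tangent along a prescribed perturbation, one usually assumes an invertibility condition [7], the Aubin property [8, Proposition 9.50], or a regularity condition attached to the direction [9], [10]. Expansions of optimal solutions along curves were developed by Gauvin and Janin [11], Shapiro [12] and others, under constraint qualifications and second-order sufficient conditions; see [13, Chapter 4]. Generic regularity is known as well [14], [15]. It concerns almost every parameter value, however, whereas our base problem is fixed and may be degenerate.

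We work with two classes of problems.

**Definition 1.2.** *A function is strongly amenable at a point $\bar\xi$ of its domain if it equals $g\circ F$ near $\bar\xi$, where $g$ is proper, lsc and convex, $F$ is $\mathcal C^2$ with $F(\bar\xi)=0$, and*

$$N(0\,|\operatorname{dom}g)\cap\ker\nabla F(\bar\xi)^*=\{0\}.\tag{1.3}$$

*It is fully amenable there if $g$ can be taken piecewise linear-quadratic. We call it conically amenable there if $g$ can be taken, near $0$, of the form*

$$g(z)=g(0)+\sigma(z)+Q(z),\tag{1.4}$$

*with $\sigma$ proper, lsc and sublinear, and $Q$ finite, continuous and positively homogeneous of degree two.*

Here $N$ denotes the normal cone. Full amenability implies conic amenability: take $\sigma=g'(0;\cdot)$, let $Q$ collect the quadratic terms of the pieces meeting at $0$, and extend $Q$ continuously and homogeneously from the closed cone $\operatorname{dom}\sigma$. The case $Q=0$ is Shapiro's decomposability [16], together with (1.3). It includes the indicators of the semidefinite and second-order cones, which are cone reducible [13, Section 3.4.4].

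**Definition 1.3.** *The conically (or fully) amenable case is the one where $k$ and $h$ have that property at $\bar x$ and $G(\bar x)$. The tame case is the one where $k=k_0+k_1$ with $k_0$ of class $\mathcal C^2$, while $k_1$ and $h$ are strongly amenable at those points and definable in one o-minimal structure over the real field.*

Any convex semialgebraic $k_1$ and $h$ give a tame problem. No definability is asked of $k_0$ or $G$. Every nonlinear, second-order cone or semidefinite program with $\mathcal C^2$ data thus belongs to both cases.

Our main result, Theorem 4.1, concerns the KKT pairs that stay bounded under the chosen scaling. In both cases and for almost every $(u',v')$, their limits are exactly the KKT pairs of a derivative problem, along *every* perturbation with these coefficients. In the tame case the correspondence is one-to-one, and it matches local minimizers with local minimizers. No constraint qualification at $\bar x$, second-order condition or uniqueness of multipliers is assumed for these assertions.

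In the conically amenable case we get more under the *basic constraint qualification* of [1],

$$y\in N(G(\bar x)\,|\operatorname{dom}h),\quad -\nabla G(\bar x)^*y\in N(\bar x\,|\operatorname{dom}k)\quad\Longrightarrow\quad y=0.\tag{1.5}$$

The rescaled stationary points then converge for every $a$, every $u'$ and almost every $v'$.

Section 2 treats convergent families of functions in general. Section 3 constructs the derivative problems. Section 4 contains the main theorem, with examples showing that neither the exceptional set nor the tameness assumption can be dropped.

## 2. CONVERGENCE OF SUBGRADIENT GRAPHS

Set limits are taken in the Painlevé-Kuratowski sense, and epi-convergence means convergence of epigraphs [8]. A local minimizer is *strong* if the function grows quadratically around it. In this section and the next we drop the primes from rescaled variables. Put $N=n+m$, allowing $m=0$.

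**Definition 2.1.** *A family of lsc functions $\psi_t:\mathbb R^N\to(-\infty,\infty]$, $t>0$, is admissible if it epi-converges as $t\searrow0$ to a proper function $\psi_0$, and for every $\rho>0$ there exist $r,\tau>0$ such that*

$$\psi_t(\tilde\zeta)\ge\psi_t(\zeta)+\langle\eta,\tilde\zeta-\zeta\rangle-\tfrac r2|\tilde\zeta-\zeta|^2\tag{2.1}$$

*whenever $0<t<\tau$, $\eta\in\partial\psi_t(\zeta)$ and $|\zeta|,|\tilde\zeta|,|\eta|<\rho$.*

For $t\ge0$ and $p=(u,v)$, let $(\mathcal P_t(p))$ be the problem of minimizing $\psi_t(x,u)+\langle v,x\rangle$ in $x$. Its KKT mapping is

$$S_t(p)=\{q=(x,y)\mid(-v,y)\in\partial\psi_t(x,u)\}.$$

We identify $\operatorname{gph}S_t$ with $\operatorname{gph}\partial\psi_t$ through $\zeta=(x,u)$ and $\eta=(-v,y)$.

The first lemma is a local form of Attouch's theorem and Minty's parameterization. The ideas are those of [17], [18] and [2]. We give a proof because uniformity in $t$ is needed.

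**Lemma 2.2.** *For an admissible family, $\operatorname{gph}S_t\to\operatorname{gph}S_0$, and (2.1) also holds for $t=0$. Each point of $\operatorname{gph}S_0$ has an open neighborhood $O$ with the following property. There are a linear mapping $\pi$, an open ball $W\subset\mathbb R^N$ and, for small $t\ge0$, mappings $c_t:W\to\mathbb R^{2N}$ with a common Lipschitz constant, such that*

$$c_t(W)=O\cap\operatorname{gph}S_t,\qquad \pi\circ c_t=\mathrm{id},\qquad c_t\to c_0\ \text{uniformly}.$$

We call $c_t$ a *chart*, and write $P_t$ and $K_t$ for its $p$- and $q$-components.

**Proof.** Suppose $t_j\searrow0$, $\eta_j\in\partial\psi_{t_j}(\zeta_j)$ and $(\zeta_j,\eta_j)\to(\zeta,\eta)$. Given $\tilde\zeta$, take $\rho>\max\{|\zeta|,|\tilde\zeta|,|\eta|\}$ and $\tilde\zeta_j\to\tilde\zeta$ with $\psi_{t_j}(\tilde\zeta_j)\to\psi_0(\tilde\zeta)$. Since $\liminf\psi_{t_j}(\zeta_j)\ge\psi_0(\zeta)$, inequality (2.1) passes to the limit. Choosing $\tilde\zeta\in\operatorname{dom}\psi_0$ shows that $\psi_0(\zeta)$ is finite. Hence $\eta\in\partial\psi_0(\zeta)$.

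Conversely, let $\eta$ be a proximal subgradient of $\psi_0$ at $\zeta$. For large $b$, the point $\zeta$ uniquely minimizes $\psi_0-\langle\eta,\cdot\rangle+b|\cdot-\zeta|^2$ over a small closed ball about $\zeta$. Minimizers $\zeta_t$ of the same expression with $\psi_t$ converge to $\zeta$, and eventually $\eta-2b(\zeta_t-\zeta)\in\partial\psi_t(\zeta_t)$. Proximal pairs are dense in $\operatorname{gph}\partial\psi_0$, so the graphs converge. The preceding paragraph now gives (2.1) for $t=0$.

Fix $(\zeta_0,\eta_0)\in\operatorname{gph}\partial\psi_0$. Take $\rho>\max\{|\zeta_0|,|\eta_0|\}+2$ with its constant $r$, and set $\omega=\pi(\zeta,\eta)=\zeta+\eta/(2r)$. Let $\Gamma_t$ be the part of $\operatorname{gph}\partial\psi_t$ where $|\zeta|,|\eta|<\rho$. By (2.1), differences of points of $\Gamma_t$ satisfy $\langle\Delta\eta,\Delta\zeta\rangle\ge-r|\Delta\zeta|^2$. Therefore

$$|\Delta\zeta|\le2|\Delta\omega|,\qquad|\Delta\eta|\le6r|\Delta\omega|.\tag{2.2}$$

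Choose $(\zeta_t,\eta_t)\in\Gamma_t$ tending to $(\zeta_0,\eta_0)$, with images $\omega_t$ under $\pi$. Given $\omega$, let $\zeta$ minimize $\psi_t+r|\cdot-\omega|^2$ over the closed unit ball about $\zeta_t$. Comparing with the value at $\zeta_t$ and using (2.1), we get

$$\tfrac r2|\zeta-\zeta_t|^2\le2r\langle\zeta-\zeta_t,\omega-\omega_t\rangle,$$

so $|\zeta-\zeta_t|\le4|\omega-\omega_t|$. For $\omega$ in a small ball $W$ about $\omega_0$ and small $t\ge0$, the minimizer is thus interior, and $(\zeta,2r(\omega-\zeta))\in\Gamma_t$. Hence $c_t=(\pi|_{\Gamma_t})^{-1}$ is defined on $W$. Graphical convergence and (2.2) give $c_t\to c_0$ pointwise, and then uniformly. Take $O=\pi^{-1}(W)\cap\{|\zeta|,|\eta|<\rho\}$. □

Call a point of $\operatorname{gph}S_0$ *regular* if the contingent cone to the graph there is the graph of a linear mapping from $p$-space to $q$-space. Let $Z_0$ be the set of $p$ for which some point $(p,q)$ of the graph is not regular.

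**Theorem 2.3.** *For an admissible family, $Z_0$ has Lebesgue measure zero. For $p\notin Z_0$, the set $S_0(p)$ is discrete and*

$$\lim_{t\searrow0,\ \tilde p\to p}S_t(\tilde p)=S_0(p).\tag{2.3}$$

**Proof.** We first check that $c_0(\omega_0)$ is regular exactly when $c_0$ is differentiable at $\omega_0$ with $\nabla P_0(\omega_0)$ invertible. Sufficiency is clear. For necessity, let $T$ be the contingent cone. As $s\searrow0$ and $\tilde d\to d$, the quotients $[c_0(\omega_0+s\tilde d)-c_0(\omega_0)]/s$ are bounded, and their cluster points lie in $T\cap\pi^{-1}(d)$. So $\pi$ maps the $N$-dimensional subspace $T$ onto $\mathbb R^N$, hence bijectively. It follows that $c_0$ has derivative $(\pi|_T)^{-1}$, whose $p$-component is invertible.

Countably many charts cover $\operatorname{gph}S_0$. By Rademacher's theorem and the area formula [19], the Lipschitz mapping $P_0$ carries the points where $c_0$ is not differentiable, or $\det\nabla P_0=0$, to a null set. Thus $Z_0$ is null.

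Let $(p,q)=c_0(\omega_0)$ be regular, and put $L=\nabla P_0(\omega_0)$. Then $\omega_0$ is isolated in $P_0^{-1}(p)$, so $q$ is isolated in $S_0(p)$. For small $\varepsilon>0$ we have

$$|\omega-\omega_0-L^{-1}(P_0(\omega)-p)|\le\varepsilon/2\quad\text{when }|\omega-\omega_0|\le\varepsilon.$$

For $(t,\tilde p)$ near $(0,p)$, the mapping $\omega\mapsto\omega-L^{-1}(P_t(\omega)-\tilde p)$ therefore sends this closed ball into itself. Brouwer's theorem gives $\omega$ in the ball with $P_t(\omega)=\tilde p$, so $K_t(\omega)\in S_t(\tilde p)$. As $\varepsilon$ is arbitrary, $q$ belongs to the inner limit in (2.3). The outer limit lies in $S_0(p)$ by Lemma 2.2. □

To count solutions we need the charts to converge together with their derivatives. We use these facts about definable sets and mappings [20].

- Definability is preserved by first-order formulas. Definable families of nonempty sets have definable selections. A definable function of $t>0$ has a limit, possibly infinite, as $t\searrow0$.
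- A definable mapping on an open set is $\mathcal C^1$ outside a relatively closed definable set of lower dimension.
- For nonempty $X$, one has $\dim(\operatorname{cl}X\setminus X)<\dim X$. If $X\subset\mathbb R^N\times\mathbb R^j$ has dimension at most $N$, its infinite fibers lie over a set of dimension less than $N$.
- A subset of $\mathbb R^N$ is null exactly when its dimension is less than $N$. A discrete set is finite.

**Lemma 2.4.** *Suppose a chart is definable in $(t,\omega)$. Then almost every $\omega_0\in W$ has a neighborhood on which $c_t$ is $\mathcal C^1$ for all small $t\ge0$, and $\nabla c_t(\omega)\to\nabla c_0(\omega_0)$ as $(t,\omega)\to(0,\omega_0)$.*

**Proof.** On $(0,\tau)\times W$ the chart is jointly $\mathcal C^1$ outside a definable set $X$ of dimension at most $N$. Hence $D_1=\{\omega\mid(0,\omega)\in\operatorname{cl}X\}$ has dimension less than $N$.

Off $X$, the mapping $J(t,\omega)=\nabla c_t(\omega)$ is bounded and definable. Its graph has dimension $N+1$, so the part of the closure of that graph over $t=0$ has dimension at most $N$. Thus $J$ has finitely many cluster values at $(0,\omega)$, except for $\omega$ in a set $D_2$ of dimension less than $N$.

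For $\omega\notin D_1$ the cluster set is also connected. Indeed, it is the decreasing intersection of the compact connected sets $\operatorname{cl}J\big((0,\delta)\times\mathbb B(\omega,\delta)\big)$, with $\delta$ small. So $J$ has a limit at $(0,\omega)$ for every $\omega\in W\setminus\operatorname{cl}(D_1\cup D_2)$, and it extends continuously to these points. Integration along segments identifies the extension with $\nabla c_0$. □

**Lemma 2.5.** *Fix $t\ge0$. Let $(x(\cdot),y(\cdot))$ be a $\mathcal C^1$ selection of $S_t$ near $p=(u,v)$, lying in a region where (2.1) holds with constant $r$. Then $D=\nabla_vx(p)$ is symmetric and has no eigenvalue in $(0,1/r)$. If $D$ has a positive eigenvalue, $x(p)$ is not a local minimizer of $(\mathcal P_t(p))$. Otherwise it is a strong local minimizer.*

**Proof.** Put $V(p)=\psi_t(x(p),u)+\langle v,x(p)\rangle$. Applying (2.1) in both directions between two points of the selection gives $\nabla V(p)=(y(p),x(p))$. So $V$ is $\mathcal C^2$ and $D$ is symmetric.

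Write $x=x(p)$ and $x_w=x(u,v+w)=x+Dw+o(|w|)$. The same two inequalities give $\langle w,x_w-x\rangle\le r|x_w-x|^2$. Each eigenvalue $\mu$ of $D$ therefore satisfies $\mu\le r\mu^2$.

For the objective $f=\psi_t(\cdot,u)+\langle v,\cdot\rangle$ we have

$$f(x_w)=V(u,v+w)-\langle w,x_w\rangle=f(x)-\tfrac12\langle w,Dw\rangle+o(|w|^2).$$

A positive eigenvalue thus excludes local minimality.

Suppose instead that $D$ is negative semidefinite. Split $d=d_0+d_1$ along the kernel and range of $D$. Take $w=D^\dagger d_1-rd_0$, where $D^\dagger$ is the pseudoinverse. Then $x+d-x_w=d_0+o(|d|)$, and (2.1) yields

$$\begin{aligned}f(x+d)&\ge f(x_w)-\langle w,x+d-x_w\rangle-\tfrac r2|x+d-x_w|^2\\&=f(x)-\tfrac12\langle d_1,D^\dagger d_1\rangle+\tfrac r2|d_0|^2+o(|d|^2).\end{aligned}$$

The quadratic form on the right is positive definite. □

**Definition 2.6.** *The limit problem is exact at $p$ if $S_0(p)$ is a finite set $\{q^1,\dots,q^\ell\}$, possibly empty, and the following holds. For every bounded open set $\Omega\supset S_0(p)$ there are $\tau>0$ and a neighborhood $U$ of $p$ such that, for $0\le t<\tau$ and $\tilde p\in U$:*

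*(i) $S_t(\tilde p)\cap\Omega$ consists of exactly $\ell$ points $s_t^i(\tilde p)$, each $\mathcal C^1$ in $\tilde p$, with $s_t^i(\tilde p)\to q^i$ and $\nabla s_t^i(\tilde p)\to\nabla s_0^i(p)$ as $(t,\tilde p)\to(0,p)$;*

*(ii) $s_t^i(\tilde p)$ gives a local minimizer of $(\mathcal P_t(\tilde p))$ if and only if $q^i$ gives one of $(\mathcal P_0(p))$, and then both minimizers are strong.*

**Theorem 2.7.** *Let $\psi_t$ and $\hat\psi_t$ be admissible families related by*

$$\psi_t(x,u)=\hat\psi_t\big(x,u+E_t(x)\big)+e_t(x).\tag{2.4}$$

*Suppose $\hat\psi_t(x,u)$ is definable in $(t,x,u)$. Suppose $E_t$ and $e_t$ are $\mathcal C^2$ and tend to zero with their first two derivatives, uniformly on bounded sets. Then the limit problem for $\psi_t$ is exact at every $p$ outside a closed definable set $Z$ of dimension less than $N$, which depends only on the family $\hat\psi_t$.*

**Proof.** The two families have the same limit $\psi_0$, and it is definable. We use the charts of $\hat\psi_t$, which are definable by their construction.

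Call a point of $\operatorname{gph}S_0$ *good* if it is regular and the conclusion of Lemma 2.4 holds at it in some chart. This is a first-order property, since a chart is specified by $\rho$, $r$, $\tau$ and the center and radius of $W$. The points that are not good project onto a definable set of parameters. That set is null by Theorem 2.3, Lemma 2.4 and a countable covering by charts. Let $Z$ be its closure.

Fix $p\notin Z$. The set $S_0(p)$ is discrete and definable, hence finite. Let $\hat S_t$ be the KKT mapping of $\hat\psi_t$. By (2.4),

$$q\in S_t(\tilde p)\iff q\in\hat S_t\big(\tilde p+H_t(q)\big),\qquad H_t(x,y)=\big(E_t(x),\ \nabla e_t(x)+\nabla E_t(x)^*y\big).$$

Here $H_t$ and $\nabla H_t$ tend to zero uniformly on bounded sets, and we put $H_0=0$. Near $(p,q^i)=c_0(\omega_0)$, the graph of $S_t$ is therefore parameterized by $(\tilde P_t,K_t)$, where $\tilde P_t=P_t-H_t\circ K_t$.

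As $(t,\omega)\to(0,\omega_0)$, we have $\tilde P_t(\omega)\to p$ and $\nabla\tilde P_t(\omega)\to L=\nabla P_0(\omega_0)$, which is invertible. So $\omega\mapsto\omega-L^{-1}(\tilde P_t(\omega)-\tilde p)$ is a contraction, with constant $1/2$, of one fixed closed ball about $\omega_0$, for all $(t,\tilde p)$ near $(0,p)$. Its unique fixed point tends to $\omega_0$. By the inverse function theorem the fixed point is $\mathcal C^1$ in $\tilde p$, with derivative tending to $L^{-1}$. Its image under $K_t$ is the unique point $s_t^i(\tilde p)$ of $S_t(\tilde p)$ near $q^i$.

There are eventually no other points in $\Omega$, because by Lemma 2.2 they would cluster at some $q^i$. This proves (i).

One constant $r$ serves in Lemma 2.5 for all these selections. The matrices $D$ for the $i$th selection converge and have no eigenvalues in $(0,1/r)$. Near $(0,p)$, they thus have a positive eigenvalue exactly when their limit does. This proves (ii). □

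## 3. CALCULATION OF DERIVATIVE PROBLEMS

Assume the conically amenable case or the tame case, normalized so that $\bar x=0$ and $\varphi(0,0)=0$. Representations $k=g_1\circ F_1$ and $h=g_2\circ F_2$ give $\varphi=g\circ F$, with

$$g(z_1,z_2)=g_1(z_1)+g_2(z_2),\qquad F(x,u)=\big(F_1(x),F_2(G(x)+u)\big).$$

Condition (1.3) is inherited, since $(x,u)\mapsto(x,G(x)+u)$ is a diffeomorphism. So is (1.4) when it is assumed. Write $A=(A_x,A_u)=\nabla F(0)$.

The chain rule [1, Theorem 3.3] states that, under (1.3),

$$\partial(g\circ F)(\xi)=\nabla F(\xi)^*\partial g(F(\xi))\tag{3.1}$$

at all nearby points $\xi$ of the domain, and likewise for normal cones to the domains. Applied to $k$ and $h$, it shows that (1.5) implies

$$N(0\,|\operatorname{dom}g)\cap\ker A_x^*=\{0\}.\tag{3.2}$$

The scalings (1.1) and (1.2) are the KKT mappings, in the sense of Section 2, of

$$\psi_t(x,u)=t^{-2}\big[\varphi(tx,tu)-t\langle\bar y,u\rangle\big],\tag{3.3}$$

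$$\psi_t(x,u)=t^{-2}\big[\varphi(tx,ta+t^2u)-\gamma(t)\big],\tag{3.4}$$

respectively, where the constants $\gamma(t)$ are at our disposal. When $\psi_t$ has a proper epi-limit $\psi_0$, we call $(\mathcal P_0(p))$ the *derivative problem*. Another choice of $\gamma$ with a proper limit changes $\psi_0$ only by a constant.

**Lemma 3.1.** *Both families satisfy the inequality condition in Definition 2.1. Under (1.5), so do the functions $\psi_t(\cdot,u_t)$ for bounded $u_t$. Also under (1.5), for $(x,u,v)$ near the origin, $x$ is stationary for $(\mathcal P(u,v))$ exactly when $-v\in\partial_x\varphi(x,u)$, and the multipliers are uniformly bounded.*

**Proof.** We follow the usual proof of prox-regularity [2]. We claim that, for $\xi$ near $0$, a bound on $\nabla F(\xi)^*\lambda$ gives a bound on $\lambda\in\partial g(F(\xi))$. Otherwise there are $\xi_j\to0$ and such $\lambda_j$ with $|\lambda_j|\to\infty$ and $\lambda_j/|\lambda_j|\to\lambda\in\ker A^*$. For $z\in\operatorname{dom}g$, lower semicontinuity gives

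$$\langle\lambda_j,z-F(\xi_j)\rangle\le g(z)-g(F(\xi_j))\le g(z)+1$$

for large $j$. Hence the unit vector $\lambda$ lies in $N(0\,|\operatorname{dom}g)$, contrary to (1.3).

By (3.1), convexity of $g$ and Taylor's formula, each bound on $\eta=\nabla F(\xi)^*\lambda\in\partial\varphi(\xi)$ now provides $r$ with

$$\varphi(\tilde\xi)-\varphi(\xi)\ge\langle\lambda,F(\tilde\xi)-F(\xi)\rangle\ge\langle\eta,\tilde\xi-\xi\rangle-\tfrac r2|\tilde\xi-\xi|^2$$

for $\xi,\tilde\xi$ near $0$. In both scalings, with $t\le1$, bounded subgradients of $\psi_t$ come from bounded subgradients of $\varphi$, and $|\tilde\xi-\xi|\le t|\tilde\zeta-\zeta|$. Division by $t^2$ gives (2.1).

Condition (3.2) persists at nearby points of $\operatorname{dom}\varphi$. Under it, therefore, $\partial_x\varphi(\xi)=\nabla_xF(\xi)^*\partial g(F(\xi))$. The same argument with $\nabla_xF$ proves the remaining assertions. □

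In the conically amenable case we have $\partial g(0)=\partial\sigma(0)$. Put $B(\xi)=\frac12\nabla^2F(0)(\xi,\xi)$ and

$$\Lambda=\partial\sigma(0)\cap\ker A_x^*,\qquad \alpha=\sup_{\lambda\in\Lambda}\langle\lambda,A_ua\rangle,$$

$$\Lambda_a=\{\lambda\in\Lambda\mid\langle\lambda,A_ua\rangle=\alpha\},\qquad X_a=\{x\mid\sigma(A(x,a))=\alpha\}.$$

Then $Y=A_u^*\Lambda$, and $Y_a:=A_u^*\Lambda_a$ is the set of multipliers maximizing $\langle y,a\rangle$. Note that $\sigma(A(x,a))\ge\alpha$ for every $x$.

We shall use Robinson's stability theorem [13, Theorem 2.87]. Suppose a $\mathcal C^1$ mapping $\Phi$ takes a reference point into a closed convex set $C$, and its adjoint Jacobian there annihilates no nonzero normal to $C$. Then locally $\operatorname{dist}(\cdot,\Phi^{-1}(C))\le\kappa\operatorname{dist}(\Phi(\cdot),C)$, uniformly in any nearby parameters on which $\Phi$ depends smoothly. With $C=\operatorname{epi}g$, condition (1.3) gives

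$$\operatorname{dist}\big((\xi,\theta),\operatorname{epi}\varphi\big)\le\kappa\operatorname{dist}\big((F(\xi),\theta),\operatorname{epi}g\big)\tag{3.5}$$

near the origin. Under (3.2), the estimate holds with the $u$-component of $\xi$ kept fixed.

**Theorem 3.2.** *Consider the parabolic scaling in the conically amenable case. If $\Lambda_a$ or $X_a$ is empty, then $\operatorname{gph}S_t\to\emptyset$. Otherwise, with $\gamma(t)=t\alpha$, the functions (3.4) epi-converge to the proper function*

$$\psi_0(x,u)=\delta_{X_a}(x)+Q(A(x,a))+\sup_{\lambda\in\Lambda_a}\langle\lambda,A_uu+B(x,a)\rangle,\tag{3.6}$$

*where $\delta$ denotes an indicator. If in addition (1.5) holds, then $\psi_t(\cdot,u_t)$ epi-converges to the proper function $\psi_0(\cdot,u)$ whenever $u_t\to u$.*

**Proof.** Given $(x,u)$, put $d=A(x,a)$ and $b=A_uu+B(x,a)$. When $(x_t,u_t)\to(x,u)$,

$$z_t:=t^{-1}F(tx_t,ta+t^2u_t)=A(x_t,a)+tb+o(t)\to d.$$

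Suppose first that points of $\operatorname{gph}S_t$ converge along a sequence $t\searrow0$. The corresponding vectors $\lambda_t\in\partial g(tz_t)$ are bounded, by the proof of Lemma 3.1. They cluster at some $\lambda\in\Lambda$. Convexity gives $g(tz_t)\le t\langle\lambda_t,z_t\rangle$, so by (1.4)

$$\sigma(d)\le\langle\lambda,d\rangle\le\alpha\le\sigma(d).$$

Thus $\lambda\in\Lambda_a$ and $x\in X_a$, which proves the first assertion.

Now let both sets be nonempty, and define $\psi_0$ by (3.6). For small $t$,

$$\psi_t(x_t,u_t)=t^{-1}[\sigma(z_t)-\alpha]+Q(z_t).$$

This tends to $\infty$ if $x\notin X_a$. For each $\lambda\in\Lambda_a$ we also have $\sigma(z_t)\ge\langle\lambda,z_t\rangle=\alpha+t\langle\lambda,b\rangle+o(t)$. Hence $\liminf\psi_t(x_t,u_t)\ge\psi_0(x,u)$, along any sequence $t\searrow0$.

For the upper estimate, let $\psi_0(x,u)$ be finite and put $\beta=\sup_{\lambda\in\Lambda_a}\langle\lambda,b\rangle$. The function

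$$\tilde b\mapsto\inf_w\sigma'(d;A_xw+\tilde b)$$

is sublinear, and its linear minorants are the elements of $\partial\sigma(d)\cap\ker A_x^*=\Lambda_a$. Its closure is therefore the support function of $\Lambda_a$ [21, Corollary 13.2.1]. Given $\varepsilon>0$, choose $w$ and $\tilde b$ with

$$|\tilde b-b|<\varepsilon,\qquad\sigma'(d;A_xw+\tilde b)<\beta+\varepsilon.$$

For any $u_t\to u$, the point $\xi_t=(tx+t^2w,\,ta+t^2u_t)$ satisfies $F(\xi_t)=td+t^2(A_xw+b)+o(t^2)$. For small $t$, (1.4) gives

$$g\big(td+t^2(A_xw+\tilde b)\big)\le\theta_t:=t\alpha+t^2\big(\beta+Q(d)+\varepsilon\big).$$

By (3.5), some point of $\operatorname{epi}\varphi$ lies within $2\kappa\varepsilon t^2$ of $(\xi_t,\theta_t)$. After rescaling, it provides $(\tilde x_t,\tilde u_t)$ with

$$\tilde x_t\to x,\qquad|\tilde u_t-u_t|\le2\kappa\varepsilon,\qquad\psi_t(\tilde x_t,\tilde u_t)\le\psi_0(x,u)+(1+2\kappa)\varepsilon.$$

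Since $\varepsilon$ is arbitrary, epi-convergence follows. Under (1.5) we can take $\tilde u_t=u_t$, which gives epi-convergence of $\psi_t(\cdot,u_t)$.

Finally, $\psi_0>-\infty$ because $\Lambda_a\neq\emptyset$. For $x\in X_a$ we have $F(tx,ta)=td+O(t^2)$ and $g(td)=t\alpha+O(t^2)$. So (3.5) supplies bounded points at which $\psi_t$ is bounded above, and $\psi_0$ is finite at any of their cluster points. Under (1.5) the set $\Lambda$ is bounded, so every $\psi_0(\cdot,u)$ is proper. □

The proof applies to any conically amenable function of $(x,u)$. Apply it to $\varphi(x,u)-\langle y,u\rangle$ for $y\in Y$, treating $\xi=(x,u)$ as the decision variable, with no parameter. This recovers the known twice epi-differentiability of $\varphi$, cf. [1], [3]. Namely, (3.3) with $\bar y=y$ epi-converges to

$$\tfrac12\varphi''_y(\xi)=\begin{cases}Q(A\xi)+\sup\{\langle\lambda,B(\xi)\rangle\mid\lambda\in\Lambda,\ A_u^*\lambda=y\}&\text{if }\sigma(A\xi)=\langle y,u\rangle,\\ \infty&\text{otherwise.}\end{cases}$$

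In the fully amenable case, this limit gives the derivative problem of [1]. Formula (3.6) can now be written without reference to a representation:

$$\psi_0(x,u)=\sup_{y\in Y_a}\big\{\langle y,u\rangle+\tfrac12\varphi''_y(x,a)\big\}.\tag{3.7}$$

The parabolic derivative problem is thus an upper envelope of the linear ones. Objectives of this form arise in the expansions of optimal values in [12] and [13], from which the duality step above is borrowed. Here they describe KKT pairs that need not be optimal.

**Theorem 3.3.** *In the tame case, the family (3.3) satisfies the hypotheses of Theorem 2.7. For (3.4), either $\operatorname{gph}S_t\to\emptyset$, or those hypotheses hold for a suitable $\gamma$.*

**Proof.** Replace $G$ and $k_0$ by their second-order Taylor polynomials at $0$, with remainders $E$ and $e$. This gives a definable function $\hat\varphi$ to which Lemma 3.1 applies, and

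$$\varphi(x,u)=\hat\varphi(x,u+E(x))+e(x).$$

Let $\hat\psi_t$ be its rescaling. Then (2.4) holds with

$$\begin{aligned}E_t(x)&=t^{-1}E(tx),& e_t(x)&=t^{-2}\big[e(tx)+\langle\bar y,E(tx)\rangle\big]&&\text{for (3.3)},\\E_t(x)&=t^{-2}E(tx),& e_t(x)&=t^{-2}e(tx)&&\text{for (3.4)}.\end{aligned}$$

These terms tend to zero as required, because $E$ and $e$ are $\mathcal C^2$ and vanish at $0$ with their first two derivatives. In particular, $\operatorname{gph}\partial\psi_t$ and $\operatorname{gph}\partial\hat\psi_t$ have the same outer limit. Neither graph depends on $\gamma$.

Suppose this outer limit contains a point. Its distance from $\operatorname{gph}\partial\hat\psi_t$ is definable in $t$, and so tends to zero. Hence there is a convergent definable selection $(\zeta_t,\eta_t)\in\operatorname{gph}\partial\hat\psi_t$. In (3.4), choose the definable function $\gamma$ that makes $\hat\psi_t(\zeta_t)=0$. In (3.3), the selection $(0,0)$ is always available and already has this property.

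The distance of any point from $\operatorname{epi}\hat\psi_t$ is definable in $t$, so it has a limit. Thus $\hat\psi_t$ epi-converges. (For the linear scaling, compare [4, Proposition 3.3].) The limit is at most $0$ at $\lim\zeta_t$, and it is nowhere $-\infty$ by (2.1) at $(\zeta_t,\eta_t)$. By (2.4), $\psi_t$ has the same limit. Both families are admissible by Lemma 3.1. □

## 4. APPLICATIONS TO PRESCRIBED PERTURBATIONS

We return to the notation of Section 1. The problem $(\mathcal P_t(u',v'))$ is a rescaling of $(\mathcal P(tu',tv'))$ or of $(\mathcal P(ta+t^2u',tv'))$. Their local minimizers correspond under $x=\bar x+tx'$.

**Theorem 4.1.** *Assume the conically amenable case or the tame case. Let $S_t$ be the linear scaling at any $\bar y\in Y$, or the parabolic scaling along any $a\in\mathbb R^m$. In the parabolic scaling it may happen that $\operatorname{gph}S_t\to\emptyset$, so that there are no KKT pairs of this order. Otherwise the derivative problem exists, $S_t$ converges graphically to its KKT mapping $S_0$, and the following hold.*

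*(a) For all $p=(u',v')$ outside a null set $Z$, the set $S_0(p)$ is discrete and*

$$S_t(p_t)\to S_0(p)\quad\text{whenever }p_t\to p.$$

*In the fully amenable case, $Z$ can be taken closed and semialgebraic of dimension less than $n+m$, and $S_0(p)$ is finite for $p\notin Z$.*

*(b) In the tame case, the derivative problem is exact, in the sense of Definition 2.6, at every $p$ outside a closed definable set of dimension less than $n+m$. This set depends on $k_0$ and $G$ only through their second-order Taylor polynomials at $\bar x$.*

*(c) In the conically amenable case with (1.5), take the parabolic scaling and fix any $u'$. There is a null set in $\mathbb R^n$ such that, for every $v'$ outside it and all curves*

$$u(t)=ta+t^2u'+o(t^2),\qquad v(t)=tv'+o(t),$$

*the sets $\{x'\mid\bar x+tx'\text{ is stationary for }(\mathcal P(u(t),v(t)))\}$ converge to the discrete set $\{x'\mid-v'\in\partial_x\psi_0(x',u')\}$. For each local minimizer $x'$ of the derivative problem, $(\mathcal P(u(t),v(t)))$ then has local minimizers $\bar x+tx'+o(t)$.*

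**Proof.** By Section 3, the family $\psi_t$ is admissible unless the graphs tend to the empty set. Lemma 2.2 gives graphical convergence, and Theorem 2.3 gives the first part of (a). In the fully amenable case the formulas of Section 3 show that $\psi_0$ is semialgebraic. Then $Z_0$ and $S_0(p)$ are semialgebraic, and we take $Z=\operatorname{cl}Z_0$.

Part (b) follows from Theorems 3.3 and 2.7.

For (c), write $u(t)=ta+t^2u_t$. By Lemma 3.1 and Theorem 3.2, the functions $\psi_t(\cdot,u_t)$ form an admissible family on $\mathbb R^n$ with limit $\psi_0(\cdot,u')$. Apply Theorem 2.3 with $m=0$, and use Lemma 3.1 to identify the stationary points. The exceptional set depends only on the limit function, not on the curves.

A local minimizer $x'$ of the limit problem is then an isolated stationary point. It is strict, since nearby points with the same value would also be local minimizers, hence stationary. By epi-convergence, minimizers of the rescaled problems over a small closed ball about $x'$ tend to $x'$. They are eventually interior, and so are local minimizers. □

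For the linear scaling, (a) says that $M$ is *semidifferentiable* in every direction outside $Z$. This strengthens [1, Theorem 4.2] under that theorem's own hypotheses. The null-set assertion for this scaling also holds whenever $\varphi$ is prox-regular, subdifferentially continuous and twice epi-differentiable at $(\bar x,0)$ for $(0,\bar y)$, in the sense of [2]. Those properties make (3.3) admissible directly, so Theorem 2.3 applies.

Theorem 4.1 does not describe KKT pairs that become unbounded under the scaling. In the following situation there are none near $\bar x$.

**Corollary 4.2.** *Suppose the problem is both tame and conically amenable, (1.5) holds, and $\bar x$ is a strong local minimizer of $(\mathcal P(0,0))$. Take $a=0$ and $(u',v')$ outside the exceptional set in Theorem 4.1(b). For small $t$, the branches of Definition 2.6 account for all KKT pairs of $(\mathcal P(t^2u',tv'))$ with $x$ in a fixed neighborhood of $\bar x$.*

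**Proof.** The derivative problem exists, since $\Lambda_0=\Lambda\ne\emptyset$ and $0\in X_0$. Multipliers are bounded by Lemma 3.1. If the assertion failed, there would thus be $t_j\searrow0$ and KKT pairs $(x_j,y_j)$ with $s_j=|x_j-\bar x|\to0$ and $t_j/s_j\to0$. Scaling by $s_j$ and passing to a subsequence, we obtain $(w,y)\in S_0(0,0)$ with $|w|=1$.

The function $\psi_0(\cdot,0)$ is positively homogeneous of degree two. So (2.1) gives $(s^2-1)\psi_0(w,0)\ge-\frac r2(s-1)^2$ for $s$ near $1$, whence $\psi_0(w,0)=0$. But quadratic growth at $\bar x$ and the last assertion of Theorem 3.2 give $\psi_0(w,0)>0$. □

**Example 4.3.** Consider minimizing $f_0(x)+\langle v,x\rangle$ over a polyhedral set $C$, subject to $f_i(x)+u_i\in I_i$. Here the $f_i$ are $\mathcal C^2$ and the $I_i$ are closed intervals. This problem is fully amenable and tame. Let $L(x,y)=f_0(x)+\sum_iy_if_i(x)$, and let $T$ denote tangent cones. When $Y_a\ne\emptyset$, linear programming duality identifies $X_a$ with the nonempty set of minimizers of $\langle\nabla f_0(\bar x),x'\rangle$ subject to

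$$x'\in T(\bar x|C),\qquad\langle\nabla f_i(\bar x),x'\rangle+a_i\in T(f_i(\bar x)|I_i).$$

The parabolic derivative problem is

$$\text{minimize }\ \langle v',x'\rangle+\sup_{y\in Y_a}\Big\{\langle y,u'\rangle+\tfrac12\langle x',\nabla^2_{xx}L(\bar x,y)x'\rangle\Big\}\ \text{ over }x'\in X_a.$$

If $Y_a$ is unbounded, finiteness of the supremum can impose quadratic constraints on $x'$. Fix $(u',v')$ outside a closed semialgebraic set of lower dimension. The KKT pairs of this problem then count those of the perturbed program with $x-\bar x=O(t)$ and bounded multipliers, and they determine which are locally optimal. This remains true when the Mangasarian-Fromovitz condition fails and $\bar x$ is not a local minimizer.

**Example 4.4.** Take $n=1$, $h=0$, $\bar x=0$ and $k(x)=x^3$. Then $\psi_0=0$, so for $v'=0$ every $x'$ solves the derivative problem. Yet the perturbation $v(t)=t^2$ leaves no stationary point. The exceptional sets in Theorem 4.1 are therefore needed even for polynomials.

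Next take $k(x)=-\frac12x^2+|x^5\sin(1/x)|$, with $k(0)=0$. This is the maximum of two $\mathcal C^2$ functions, so it is fully amenable. The derivative problem minimizes $-\frac12x'^2+v'x'$, and its only stationary point, $x'=v'$, is a strict maximizer. At $x_j=1/(j\pi)$, however,

$$\partial k(x_j)=-x_j+\big[-|x_j|^3,|x_j|^3\big].$$

Given $v'\neq0$, let $j$ have the sign of $v'$ and put $t_j=x_j/v'$. Then $x_j$ is a strict local minimizer of $k(x)+t_jv'x$, and $x_j/t_j=v'$. Exactness fails for every $v'\ne0$. Thus part (b) of Theorem 4.1 does not extend to all fully amenable problems, although parts (a) and (c) cover them.
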